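\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{changepage,geometry,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Entrywise Decoding from Binary Measurements\\ and a Sharp Plank Theorem for Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit compressive sampling, an $n$ dimensional signal that is fixed before $m$ Gaussian measurements are drawn can be decoded with $\ell_\infty$ error $\mathcal{O}(\sqrt{\log n/m})$. We ask what can be guaranteed for all signals at once, using the best nonadaptive measurements and the best decoder. We prove that if the signs of $m$ affine functions determine the $j$th coordinate of every point of the Euclidean unit ball to within $r_j$, then $\sum_j 1/r_j\le m+n$, with equality only for evenly spaced coordinate grids. Hence, when $n$ divides $m$, the minimax $\ell_\infty$ error on the ball is exactly $n/(m+n)$, and we also find its exact value under bounded noise. For $s$-sparse unit vectors, the uniform $\ell_\infty$ error is at least $\frac{s-1}{5(m+s-1)}$ for every matrix. For $2\le s\le m$ this is tight up to a logarithm in the noiseless case, and it shows that the rate $\sqrt{\log n/m}$ cannot hold uniformly unless $m=\Omega(s^2/\log n)$. All these lower bounds follow from one sharp plank theorem for segments. For every norm, that theorem also determines the number of noiseless measurements needed on the ball, up to a factor $\mathcal{O}(\log\log n)$ and a factor $2$ in the error.
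\end{abstract}

\section{Introduction}
In 1-bit compressed sensing (1-bit CS), each linear measurement of a signal is replaced by its sign \cite{BB}. The measurements cut the signal set into cells, and the decoder learns only which cell contains the signal. Most of the theory measures the decoding error in $\ell_2$. Variable selection calls for an $\ell_\infty$ bound instead, and Ding, Huang, Jiao, Lu and Yang \cite{DHJLY} put forward the entrywise rate $\sqrt{\log n/m}$, with $m$ of order $s\log n$, for their generalized Newton algorithm. Their statement concerns a signal chosen independently of the matrix. A sensing device, however, is built once and then used on every signal, and $\ell_2$ guarantees are known to hold in this uniform sense \cite{JLBB}. This paper studies how far an entrywise guarantee can be strengthened in the same way.

\subsection{Notation and 1-bit CS model}
The rows of $\Psi\in\R^{m\times n}$ are $\psi_1^t,\dots,\psi_m^t$, and $e_1,\dots,e_n$ is the standard basis. We write $B$ for the closed Euclidean unit ball, $\|x\|_0$ for the number of nonzero entries of $x$, and $B_s=\{x\in B:\|x\|_0\le s\}$. The relations $\prec$ and $\preceq$ refer to the semidefinite order on symmetric matrices. We set $\sign(0)=1$, and $\odot$ is the entrywise product. The letters $C,C_1$ denote absolute constants.

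The model of \cite{DHJLY}, here with the Euclidean normalization, is
\begin{equation}\label{hom}
y=\eta\odot\sign(\Psi x^*+\sigma g),\qquad \|x^*\|_2=1,\quad \|x^*\|_0\le s,
\end{equation}
where $\eta\in\{\pm1\}^m$ records the sign flips, $g\in\R^m$ is the noise and $\sigma\ge0$ is an unknown noise level. There $\Psi$, $\eta$ and $g$ are random. Our lower bound holds for every realization of them.

We also consider measurements with known thresholds $b\in\R^m$, as in \cite{KSW}, and bounded noise:
\begin{equation}\label{aff}
y=\sign(\Psi x^*+b+\epsilon),\qquad x^*\in K,\qquad |\epsilon_i|\le\delta\|\psi_i\|_2 .
\end{equation}
Here $K\subset\R^n$ and $\delta\in[0,1)$. We call $(\Psi,b)$ a \emph{design}, and for $\psi_i\ne0$ we call $H_i=\{x:\ip{\psi_i}{x}+b_i=0\}$ its $i$th hyperplane. Designs are always nonadaptive. A \emph{decoder} is any map $y\mapsto\hat x(y)\in\R^n$, and it may depend on the design. Its uniform errors, and the minimax entrywise error, are
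\[
r_j=\sup_{x^*\in K,\ \epsilon}|\hat x_j(y)-x^*_j|,\qquad
\mathcal{R}(K,m,\delta)=\inf_{\Psi,\,b,\,\hat x}\ \max_{j}r_j .
\]

\subsection{Previous work}
For a fixed signal, the entrywise rate $\sqrt{\log n/m}$ is easily attained when $\Psi$ is standard Gaussian. With the random noise and flips of \cite{DHJLY}, the vector $\Psi^ty/m$ has mean $cx^*$ for a constant $c\ne0$ depending on the noise and flip levels, and each of its entries is an average of independent subgaussian variables. Theorem 3.1 of \cite{DHJLY} states this rate for correlated Gaussian rows, with a prefactor that depends on $\Psi$ and $s$. We do not use that theorem.

Uniform decoding has been studied mainly in $\ell_2$. In the noiseless case, Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} proved that every matrix has $\ell_2$ error at least $s/(2em+2s^{3/2})$, and that Gaussian matrices achieve
\begin{equation}\label{jlbb}
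\mathcal{O}\Big(\frac sm\log\frac{mn}{s}\Big).
\end{equation}
Acharya, Bhattacharyya and Kamath \cite{ABK} showed that a small $\ell_2$ error $r$ requires $m=\Omega(s\log(n/s)+s/r)$. Both lower bounds compare the number of cells with a covering number. For the $\ell_\infty$ error they give only the order $\sqrt s/m$, which is compatible with a uniform rate $\sqrt{\log n/m}$ for all $m\ge s$. Uniform support recovery is known to need more measurements: \cite{ABK} treats signals with arbitrarily small entries, and \cite{BBCS} treats signals of bounded dynamic range under i.i.d.\ matrices. For noisy unquantized measurements, Chen, Li, Tian and Zhu \cite{CLTZ} recently separated $\ell_\infty$ recovery of a fixed signal, which takes nearly linearly many samples in $s$, from its uniform version, which takes quadratically many.

The closest geometric results are the plank theorems of Bang \cite{Bang} and Ball \cite{Ball}; see \cite{AP} for a recent short proof of the latter. They imply that $m$ hyperplanes leave uncut a ball of radius $1/(m+1)$ inside $B$. This gives $r_j\ge1/(m+1)$ for each $j$ separately. Bang's lemma has also been used to find uncut edges of the hypercube \cite{YY,Klein}. We follow Ball's plan of choosing a normalization through an extremal problem and then applying Bang's lemma. Our normalization is a modification of Forster's radial isotropic position \cite{Forster}.

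\subsection{Contributions}
(1) We prove that any $m$ hyperplanes determine an ellipsoid with semi-axes $\lambda_j$ satisfying $\sum_j1/\lambda_j=m+n$, each of whose diameters can be translated into $B$ so that no hyperplane cuts it (Theorem \ref{th:plank}). It follows that $\sum_j1/r_j\le m+n$ on the ball. We extend this to bounded noise and find all cases of equality (Theorem \ref{th:exact}).
\begin{adjustwidth}{1cm}{1cm}
\textit{When $n$ divides $m$, the minimax entrywise error on the ball in model \eqref{aff} is $\delta+(1-\delta)\frac{n}{m+n}$. The only optimal design quantizes each coordinate separately.}
\end{adjustwidth}

(2) For sparse signals we raise the lower bound on the uniform entrywise error from order $\sqrt s/m$ to order $s/m$, for every matrix and $2\le s\le m$ (Proposition \ref{pr:sparse} and Theorem \ref{th:hom}). Without noise and flips, this order is optimal up to a logarithm.
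\begin{adjustwidth}{1cm}{1cm}
\textit{For $2\le s\le m$, no matrix and no decoder attain the entrywise rate $\sqrt{\log n/m}$ uniformly in model \eqref{hom} unless $m=\Omega(s^2/\log n)$.}
\end{adjustwidth}

(3) We construct designs that nearly attain the ellipsoid bound in every norm (Theorem \ref{th:norm}). An explicit convex program therefore gives the number of noiseless measurements needed on the ball, up to a factor $\mathcal{O}(\log\log n)$ and a factor $2$ in the error.

Section 2 states the plank theorem, Section 3 applies it to entrywise decoding, and Section 4 treats general norms. Section 5 lists what remains open. All proofs are in the Appendix.

\section{A plank theorem for segments}
Two signals cannot be told apart if the segment joining them crosses no hyperplane. The following theorem produces such a segment in every direction, and controls their lengths jointly.

\begin{theorem}\label{th:plank}
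For every $\Psi\in\R^{m\times n}$ there is a matrix $\Gamma$ with
\[
0\prec\Gamma\preceq\mathbf I_n,\qquad \tr(\Gamma^{-1})=m+n,
\]
that has the following property. For every $b\in\R^m$ and every $v$ in the ellipsoid $\Gamma B$, there is $z\in\R^n$ such that
\begin{equation}\label{uncut}
z+v,\ z-v\in B\qquad\text{and}\qquad|\ip{\psi_i}{z}+b_i|\ge|\ip{\psi_i}{v}|\quad(1\le i\le m).
\end{equation}
In particular, $\sign(\Psi(z+tv)+b)$ is the same for all $t\in(-1,1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:plank}.
\end{proof}

\begin{remark}
The number $m+n$ cannot be lowered for any $m$ and $n$. Take positive integers $k_j$ with sum $m+n$, and let the hyperplanes divide the range $[-1,1]$ of the $j$th coordinate into $k_j$ equal parts. Then \eqref{uncut} forces $|v_j|\le1/k_j$. Choosing $v=\Gamma e_j$ gives $(\Gamma^{-1})_{jj}\ge1/\Gamma_{jj}\ge k_j$.
\end{remark}

\section{Uniform entrywise decoding}
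\subsection{Exact error on the ball}
A hyperplane in general position crosses every coordinate axis, so one might hope that a single measurement could serve many coordinates. The next theorem shows that, in the worst case, the costs of the coordinates add up.

\begin{theorem}\label{th:exact}
Consider model \eqref{aff} with $B\subseteq K\subseteq[-1,1]^n$ and $\delta\in[0,1)$.
\begin{enumerate}
\item[(i)] For every design and every decoder, $r_j>\delta$ for all $j$, and
\begin{equation}\label{sum}
\sum_{j=1}^n\frac{1-\delta}{r_j-\delta}\le m+n .
\end{equation}
\item[(ii)] Let $k_1,\dots,k_n$ be positive integers with sum $m+n$. The design with hyperplanes
\begin{equation}\label{grid}
\Big\{x:\ x_j=(1-\delta)\Big(\frac{2l}{k_j}-1\Big)\Big\},\qquad 1\le j\le n,\quad 1\le l\le k_j-1,
\end{equation}
has a decoder with $r_j=\delta+(1-\delta)/k_j$ for all $j$.
\item[(iii)] If equality holds in \eqref{sum}, then the numbers $k_j=(1-\delta)/(r_j-\delta)$ are positive integers, and the hyperplanes of the design are exactly those in \eqref{grid}.
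\end{enumerate}
Consequently
\begin{equation}\label{minimax}
\delta+\frac{1-\delta}{m/n+1}\ \le\ \mathcal{R}(K,m,\delta)\ \le\ \delta+\frac{1-\delta}{\lfloor m/n\rfloor+1}.
\end{equation}
If $n$ divides $m$, the two bounds agree, and only the grid with all $k_j=m/n+1$ attains them.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

\begin{remark}
Let $\delta=0$ and fix an integer $k\ge2$. Entrywise error $1/k$ takes exactly $(k-1)n$ measurements, both on the ball and on the cube around it. Counting cells cannot prove this. A point of $B$ has at most $k^2$ entries larger than $1/k$ in absolute value, so $\mathcal{O}(k^2\log(kn))$ bits describe it to that accuracy.

The theorem also covers scalar quantizers of any bit depth $q$, since a quantizer with $2^q$ intervals amounts to $2^q-1$ parallel hyperplanes. Thus any $n$ linear measurements, each quantized in this way, have uniform entrywise error at least $2^{-q}$ on the ball. Quantizing the coordinates themselves already achieves this error.
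\end{remark}

\subsection{Estimation error for sparse signals}
Restricting to $s$ coordinates gives a lower bound for sparse signals that is tight up to the factor $\log(en/s)$.

\begin{proposition}\label{pr:sparse}
For $1\le s\le n$ and $m\ge1$,
\[
\frac{s}{m+s}\le\mathcal{R}(B_s,m,0)\le\frac{C_1s\log(en/s)}{m}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

Model \eqref{hom} has no thresholds, and the signal is to be recovered only up to a constant $c$. The lower bound persists even if $c$ is chosen separately for each signal and the decoder is told the flips and the noise vector.

\begin{theorem}\label{th:hom}
Let $2\le s\le n$. Fix any $\Psi\in\R^{m\times n}$, $\eta\in\{\pm1\}^m$, $g\in\R^m$ and $\bar\sigma\ge0$, and any decoder $\hat x$, which may depend on all four. Then there are an $s$-sparse unit vector $x^*$ and a noise level $\sigma\in[\bar\sigma/\sqrt2,\bar\sigma]$ such that, with $y$ given by \eqref{hom},
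\[
\|\hat x(y)/c-x^*\|_\infty>\frac{s-1}{5(m+s-1)}\qquad\text{for every }c\ne0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:hom}.
\end{proof}

\begin{remark}
The choice $\bar\sigma=0$, $\eta=\mathbf 1$ is the noiseless model. For $m\ge s$ the bound is at least $s/(20m)$. So a uniform entrywise error of at most $A\sqrt{\log n/m}$ requires
\[
m\ge\frac{s^2}{400A^2\log n}.
\]
This applies to the least squares decoder and to every iterate of the algorithm in \cite{DHJLY}. When $m$ is of order $s\log n$, the rate for a fixed signal is of order $1/\sqrt s$, while the uniform error is at least of order $1/\log n$. Conversely, by \eqref{jlbb}, noiseless Gaussian measurements attain the rate $\sqrt{\log n/m}$ uniformly when $s^2\log n\le m\le n$. The quadratic dependence on $s$ is therefore the right one in that setting.
\end{remark}

\section{Decoding in an arbitrary norm}
Let $\|\cdot\|_X$ be any norm on $\R^n$, and consider model \eqref{aff} with $K=B$ and $\delta=0$. For $r>0$, let $M_X(r)$ be the least $m$ for which some design and decoder satisfy $\|\hat x(y)-x^*\|_X\le r$ for all $x^*\in B$. Define the convex program
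\begin{equation}\label{nu}
\nu_X(r)=\min\big\{\tr(\Gamma^{-1})-n:\ 0\prec\Gamma\preceq\mathbf I_n,\ \ \|\Gamma u\|_X\le r\text{ for all }u\in B\big\}.
\end{equation}
The minimum is attained, because small multiples of $\mathbf I_n$ are feasible and the sublevel sets are compact.

\begin{theorem}\label{th:norm}
For every norm and every $r>0$,
\[
M_X(r)\ge\nu_X(r)\qquad\text{and}\qquad M_X(2r)\le C\,\nu_X(r)\log\log(3n).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:norm}.
\end{proof}

\begin{remark}
Signals in \cite{DHJLY} are normalized in an elliptic norm $(x^t\Sigma x)^{1/2}$. The signal set $\{x:x^t\Sigma x\le1\}$ is covered by applying Theorem \ref{th:norm} to the norm $\|\Sigma^{-1/2}\,\cdot\,\|_X$. For the Euclidean error the program has a closed form. If the signal set has semi-axes $a_1,\dots,a_n$, then its value is
\[
\sum_{j=1}^n\max\{a_j/r-1,\,0\}.
\]
Indeed, the constraint reads $\Sigma^{-1}\preceq r^2\Gamma^{-2}$, which implies $\Sigma^{-1/2}\preceq r\Gamma^{-1}$. In an eigenbasis of $\Sigma$ we get $(\Gamma^{-1})_{jj}\ge\max\{a_j/r,1\}$, and a diagonal $\Gamma$ attains these values.
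\end{remark}

\section{Conclusions}
We proved a sharp plank theorem for segments and used it to bound the uniform error of decoding from binary measurements. On the ball, with thresholds and with $n$ dividing $m$, it gives the exact minimax entrywise error and the unique optimal design. For sparse signals without noise, it shows that the uniform $\ell_\infty$ and $\ell_2$ errors have the same order up to a logarithm. We have not determined the exact error on the ball when $n$ does not divide $m$, nor the correct logarithmic factor for $s\ll n$. We also do not know whether the factor $\log\log(3n)$ in Theorem \ref{th:norm} is necessary.

\appendix
\section{Preliminaries}
\begin{lemma}\label{lem:scale}
Let $\psi_1,\dots,\psi_m\in\R^n$ be nonzero. There is $\Gamma\succ0$ such that
\begin{equation}\label{fix}
\sum_{i=1}^m\frac{\psi_i\psi_i^t}{\psi_i^t\Gamma\psi_i}+\Gamma^{-1}=\Gamma^{-2}.
\end{equation}
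Moreover, $\Gamma\preceq\mathbf I_n$ and $\tr(\Gamma^{-1})=m+n$.
\end{lemma}
\begin{proof}
Rescaling $\psi_i$ does not affect \eqref{fix}, so assume $\|\psi_i\|_2=1$. On the open cone of positive definite matrices, let
\[
F(\Gamma)=\tr(\Gamma^{-1})+\log\det\Gamma+\sum_{i=1}^m\log(\psi_i^t\Gamma\psi_i).
\]
If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $\Gamma$, then $\psi_i^t\Gamma\psi_i\ge\lambda_1$, and so
\[
F(\Gamma)\ge\Big(\frac1{\lambda_1}+(m+1)\log\lambda_1\Big)+\sum_{j=2}^n\Big(\frac1{\lambda_j}+\log\lambda_j\Big).
\]
Each bracket is bounded below, and tends to $+\infty$ as its eigenvalue tends to $0$ or to $\infty$. Hence $F$ has compact sublevel sets and attains its minimum. At a minimizer the gradient
\[
-\Gamma^{-2}+\Gamma^{-1}+\sum_{i=1}^m\frac{\psi_i\psi_i^t}{\psi_i^t\Gamma\psi_i}
\]
vanishes, which is \eqref{fix}. From \eqref{fix} we get $\Gamma^{-1}\preceq\Gamma^{-2}$, so every $\lambda_j\le1$. Multiplying \eqref{fix} by $\Gamma$ and taking the trace gives $m+n=\tr(\Gamma^{-1})$.
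\end{proof}

The next lemma is Bang's \cite{Bang,Ball}. We include its proof because the identity \eqref{flip} is needed for the case of equality.

\begin{lemma}\label{lem:bang}
Let $\Gamma\succ0$, $\psi_i\ne0$, $b_i\in\R$ and $h_i\ge0$, and put $w_i=1/(\psi_i^t\Gamma\psi_i)$. For $\theta\in\{\pm1\}^m$ define
\[
z_\theta=\sum_{i=1}^m\theta_iw_ih_i\Gamma\psi_i,\qquad
E(\theta)=\frac12z_\theta^t\Gamma^{-1}z_\theta+\sum_{i=1}^m\theta_iw_ih_ib_i .
\]
If $\theta'$ differs from $\theta$ exactly in position $i$, then
\begin{equation}\label{flip}
E(\theta)-E(\theta')=2w_ih_i\big[\theta_i(\ip{\psi_i}{z_\theta}+b_i)-h_i\big].
\end{equation}
Hence every maximizer $\theta$ of $E$ satisfies $\theta_i(\ip{\psi_i}{z_\theta}+b_i)\ge h_i$ whenever $h_i>0$.
\end{lemma}
\begin{proof}
We have $z_{\theta'}=z_\theta-2\theta_iw_ih_i\Gamma\psi_i$. So the quadratic term of $E$ decreases by $2\theta_iw_ih_i\ip{\psi_i}{z_\theta}-2w_ih_i^2$, and the linear term decreases by $2\theta_iw_ih_ib_i$.
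\end{proof}

The last lemma is a version of a standard construction, in which random projections are quantized uniformly and the saturated ones are ignored; compare \cite{LBDB}. It uses the following inequality \cite[Theorem 8.3.23]{Vershynin}. For a class of events of VC dimension $V\ge1$ and $N$ i.i.d.\ samples, the expected largest difference between empirical frequency and probability is at most $C\sqrt{V/N}$.

\begin{lemma}\label{lem:l2}
Let $1\le s\le n$ and $0<\xi\le1$. There is a design with at most $C_1s\log(en/s)/\xi$ rows with the following property. If $x\in B_s$, $\|x'\|_0\le s$ and $\sign(\Psi x+b)=\sign(\Psi x'+b)$, then $\|x-x'\|_2\le\xi$.
\end{lemma}
\begin{proof}
Let $s'=\min\{2s,n\}$. The sets $\{a:\ip{a}{u}\ge t\}$ with $\|u\|_0\le s'$ and $t\in\R$ form a union of $\binom n{s'}$ classes of VC dimension at most $s'+1$. By Sauer's lemma, the union has VC dimension $\mathcal{O}(s\log(en/s))$. Hence there are $N=\mathcal{O}(s\log(en/s))$ vectors $a_1,\dots,a_N$ whose empirical frequency on each of these sets is within $0.05$ of its standard Gaussian measure.

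A standard normal variable $Z$ has $\mathbb P[|Z|\ge1/2]>0.61$ and $\mathbb P[|Z|<1]>0.68$. So for each $s'$-sparse unit vector $u$, more than half of the indices satisfy $|\ip{a_i}{u}|\ge1/2$, and more than half satisfy $|\ip{a_i}{u}|<1$.

Put $k=\lceil2/\xi\rceil$, and measure $\sign(\ip{a_i}{x}-l/k)$ for all $i\le N$ and all integers $|l|\le k$. These are at most $7N/\xi$ measurements. Given $x$ and $x'$ as in the statement, some $i$ satisfies both $|\ip{a_i}{x}|<1$ and $|\ip{a_i}{x-x'}|\ge\|x-x'\|_2/2$. For this $i$, the numbers $\ip{a_i}{x}$ and $\ip{a_i}{x'}$ lie between the same two consecutive thresholds. Therefore $\|x-x'\|_2\le2/k\le\xi$.
\end{proof}

\section{Proof of Theorem \ref{th:plank}}\label{app:plank}
\begin{proof}
The inequality in \eqref{uncut} is trivial for a zero row, so we may replace zero rows by arbitrary nonzero ones. Take $\Gamma$ from Lemma \ref{lem:scale}, and put $w_i=1/(\psi_i^t\Gamma\psi_i)$ and $G=\sum_iw_i\psi_i\psi_i^t$. Equation \eqref{fix} has the two equivalent forms
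\begin{equation}\label{two}
G+\Gamma^{-1}=\Gamma^{-2},\qquad \Gamma G\Gamma+\Gamma=\mathbf I_n .
\end{equation}
Let $v\in\Gamma B$. Apply Lemma \ref{lem:bang} with $h_i=|\ip{\psi_i}{v}|$, and let $z=z_\theta$ for any maximizer $\theta$ of $E$. Then $|\ip{\psi_i}{z}+b_i|\ge h_i$ for all $i$.

For every unit vector $u$, two applications of the Cauchy--Schwarz inequality and \eqref{two} give
\begin{align}
|\ip{u}{z}|+|\ip{u}{v}|
&\le\sum_{i=1}^mw_i\,|\ip{\psi_i}{\Gamma u}|\,|\ip{\psi_i}{v}|+\|\Gamma^{1/2}u\|_2\,\|\Gamma^{-1/2}v\|_2\nonumber\\
&\le\big(u^t(\Gamma G\Gamma+\Gamma)u\big)^{1/2}\big(v^t(G+\Gamma^{-1})v\big)^{1/2}
=\|\Gamma^{-1}v\|_2\le1 .\label{cs}
\end{align}
Thus $z\pm v\in B$, which proves \eqref{uncut}.

Finally, let $|t|<1$. If $h_i=0$, then $\ip{\psi_i}{z+tv}+b_i$ does not depend on $t$. If $h_i>0$, then $|t\ip{\psi_i}{v}|<|\ip{\psi_i}{z}+b_i|$, so its sign does not depend on $t$.
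\end{proof}

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}
For a design $(\Psi,b)$, let $\rho_j$ be half the largest width of a cell of $B$ in direction $e_j$:
\[
\rho_j=\frac12\sup\big\{x_j-x'_j:\ x,x'\in B,\ \ \sign(\Psi x+b)=\sign(\Psi x'+b)\big\}.
\]

\begin{lemma}\label{lem:width}
Every $\rho_j$ is positive, and $\sum_j1/\rho_j\le m+n$. If equality holds, then each $k_j=1/\rho_j$ is an integer, and the hyperplanes of the design are $\{x:x_j=2l/k_j-1\}$ for $1\le j\le n$ and $1\le l\le k_j-1$.
\end{lemma}
\begin{proof}
Theorem \ref{th:plank} with $v=\Gamma e_j$ gives $\rho_j\ge\Gamma_{jj}>0$. By the Cauchy--Schwarz inequality, $\Gamma_{jj}(\Gamma^{-1})_{jj}\ge1$, with equality only if $e_j$ is an eigenvector of $\Gamma$. Therefore
\[
\sum_j\frac1{\rho_j}\le\sum_j\frac1{\Gamma_{jj}}\le\tr(\Gamma^{-1})=m+n .
\]

Suppose that equality holds. Then $\Psi$ has no zero row, since deleting one would leave the $\rho_j$ unchanged and lower the bound. Also, $\Gamma e_j=\rho_je_j$ for every $j$.

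Fix $j$. Put $v=\Gamma e_j=\rho_je_j$, $h_i=|\ip{\psi_i}{v}|$ and $I=\{i:h_i>0\}$. Measurements outside $I$ are constant along lines parallel to $e_j$. So the definition of $\rho_j$ gives the following fact.
\begin{itemize}
\item[($*$)] An open segment in $B$ that is parallel to $e_j$ and misses every $H_i$, $i\in I$, has length at most $2\rho_j$.
\end{itemize}
Let $\mathcal Z$ be the finite set of points $z_\theta$ for which $\theta$ maximizes $E$ in Lemma \ref{lem:bang}. By Appendix \ref{app:plank}, for each $z=z_\theta\in\mathcal Z$ the open segment from $z-v$ to $z+v$ lies in $B$, misses every $H_i$ with $i\in I$, and has length $2\rho_j$. Call $i\in I$ \emph{tight} at $z$ if $H_i$ contains an endpoint of this segment, that is, if $\theta_i(\ip{\psi_i}{z}+b_i)=h_i$. By \eqref{flip}, changing a tight sign gives another maximizer. Thus
\begin{equation}\label{move}
z-2\theta_iw_ih_i\Gamma\psi_i\in\mathcal Z\setminus\{z\}\qquad\text{whenever $i$ is tight at $z$.}
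\end{equation}

\emph{Step 1: $\mathcal Z$ lies on the axis $\R e_j$.} Let $z=z_\theta$ be a vertex of the convex hull of $\mathcal Z$. Choose $a\in\R^n$ with $\ip{a}{\Gamma^{-1}(z-z')}>0$ for all $z'\in\mathcal Z\setminus\{z\}$. By \eqref{move}, $\theta_i\ip{\psi_i}{a}>0$ for every tight $i$. Hence, for small $t>0$,
\[
\theta_i(\ip{\psi_i}{z+ta}+b_i)>h_i\qquad\text{for all }i\in I .
\]
Suppose that $z+v$ and $z-v$ were both interior points of $B$. For small $t$, the closed segment with endpoints $z+ta\pm v$ would then lie in the interior of $B$ and miss every $H_i$, $i\in I$. It could be lengthened, contradicting ($*$).

So one of the points $z\pm v$ is a unit vector $u$. For this $u$ the left side of \eqref{cs} is at least $1$, and every inequality in \eqref{cs} is an equality. In particular $|\ip{u}{v}|=\|\Gamma^{1/2}u\|_2\|\Gamma^{-1/2}v\|_2$, so $u$ is parallel to $\Gamma^{-1}v=e_j$. Hence $z\in\R e_j$. This holds for every vertex, so $\mathcal Z\subset\R e_j$.

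\emph{Step 2: the axis is cut into equal parts.} Let $z=z_\theta\in\mathcal Z$ with $z-v\ne-e_j$. By Step 1, $z-v$ is an interior point of $B$. By ($*$), some $H_i$ with $i\in I$ passes through it. This $i$ is tight, and $\theta_i\ip{\psi_i}{v}=h_i>0$. By \eqref{move} and Step 1, $\Gamma\psi_i$ is parallel to $e_j$, and hence so is $\psi_i$. Writing $\theta_i\psi_i=\alpha e_j$ with $\alpha>0$, we have $w_i=1/(\alpha^2\rho_j)$ and $h_i=\alpha\rho_j$. So \eqref{move} says that $z-2v\in\mathcal Z$.

In the same way, if $z+v\ne e_j$, then a hyperplane of the design orthogonal to $e_j$ passes through $z+v$, and $z+2v\in\mathcal Z$. Start from any point of $\mathcal Z$ and repeat these moves in both directions until they stop. This tiles $[-e_j,e_j]$ by segments of length $2\rho_j$, and consecutive segments are separated by hyperplanes of the design orthogonal to $e_j$. So $k_j=1/\rho_j$ is an integer, and the design contains the $k_j-1$ hyperplanes in the statement.

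As $j$ varies, we obtain $\sum_j(k_j-1)=m$ distinct hyperplanes, so there are no others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\rho_j$ be defined for the design $(\Psi,b/(1-\delta))$, and let $x,x'\in B$ have the same signs under that design. The signals
\[
(1-\delta)x+\delta e_j\qquad\text{and}\qquad(1-\delta)x'-\delta e_j
\]
lie in $B\subseteq K$. With the admissible noise vectors $-\delta\Psi e_j$ and $\delta\Psi e_j$ respectively, they produce the same $y$ in \eqref{aff}. Hence $2r_j\ge(1-\delta)(x_j-x_j')+2\delta$. Taking the supremum gives
\[
r_j\ge\delta+(1-\delta)\rho_j .
\]
Lemma \ref{lem:width} now proves (i). Equality in \eqref{sum} forces equality in the last display for every $j$, and also in Lemma \ref{lem:width}. Scaling the hyperplanes of that lemma by $1-\delta$ proves (iii).

For (ii), fix $j$ and put $t_l=(1-\delta)(2l/k_j-1)$ for $0\le l\le k_j$. Each measurement at a threshold $t_l$ certifies one of the two inequalities $x_j^*\ge t_l-\delta$ and $x_j^*\le t_l+\delta$. Since $K\subseteq[-1,1]^n$, the first is known in advance for $l=0$, and the second for $l=k_j$. So there is an $l$ with the first inequality certified at $l$ and the second at $l+1$. The output $\hat x_j=(t_l+t_{l+1})/2$ has error at most $\delta+(1-\delta)/k_j$. By (i), none of these bounds on $r_j$ can be strict.

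The lower bound in \eqref{minimax} follows from (i). The upper bound follows from (ii), with every $k_j\ge\lfloor m/n\rfloor+1$. If a design and a decoder attain the lower bound, then each term of \eqref{sum} is at least $m/n+1$. So each term equals $m/n+1$, and (iii) identifies the design.
\end{proof}

\section{Proof of Proposition \ref{pr:sparse}}\label{app:sparse}
\begin{proof}
The set $B_s$ contains the unit ball of the first $s$ coordinates. Theorem \ref{th:exact} in dimension $s$ gives the lower bound. For the upper bound, put $\xi=C_1s\log(en/s)/m$. If $\xi>1$, output $0$. Otherwise use the design of Lemma \ref{lem:l2}, padded with zero rows, and output any point of $B_s$ consistent with $y$.
\end{proof}

\section{Proof of Theorem \ref{th:hom}}\label{app:hom}
\begin{proof}
Put $d=s-1$ and $\rho=d/(m+d)\le1$. For $z$ in the unit ball of $\R^d$, let $X(z)=(1,z,0,\dots,0)\in\R^n$, and set
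\[
x^*(z)=\frac{X(z)}{\|X(z)\|_2},\qquad\sigma(z)=\frac{\bar\sigma}{\|X(z)\|_2}.
\]
Since $1\le\|X(z)\|_2\le\sqrt2$, we have $\sigma(z)\in[\bar\sigma/\sqrt2,\bar\sigma]$. The measurements of this signal at this noise level are $\eta\odot\sign(\Psi X(z)+\bar\sigma g)$. Up to the fixed factor $\eta$, they are the signs of $m$ affine functions of $z$. By Lemma \ref{lem:width} in dimension $d$, some $\rho_j$ is at least $\rho$. So there are $z,z'$ with the same measurements and
\begin{equation}\label{gap}
z_j-z_j'>\tfrac85\rho .
\end{equation}
Let $\hat x$ be the output of the decoder on these measurements.

Suppose that $u=\hat x/c$ satisfies $\|u-x^*(z)\|_\infty\le\rho/5$ for some $c\ne0$. Then $u_1\ge1/\sqrt2-1/5>1/2$. Since $x^*_{j+1}(z)=z_jx_1^*(z)$ and $|z_j|\le1$, we also have $|u_{j+1}-z_ju_1|\le2\rho/5$. Hence $\hat x_1\ne0$ and
\[
\Big|\frac{\hat x_{j+1}}{\hat x_1}-z_j\Big|\le\frac45\rho .
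\]
The ratio $\hat x_{j+1}/\hat x_1$ does not depend on $c$. By \eqref{gap}, this inequality cannot hold for both $z$ and $z'$. So for one of the two signals the error exceeds $\rho/5$ for every $c\ne0$.
\end{proof}

\section{Proof of Theorem \ref{th:norm}}\label{app:norm}
\begin{proof}
\emph{Lower bound.} Suppose that a design with $m$ rows has a decoder with uniform error at most $r$. Take $\Gamma$ from Theorem \ref{th:plank}. For $v\in\Gamma B$ and $0<t<1$, the points $z\pm tv$ given by that theorem lie in $B$ and have the same measurements. So $2t\|v\|_X\le2r$. Letting $t\to1$ shows that $\Gamma$ is feasible in \eqref{nu}, whence $\nu_X(r)\le m$.

\emph{Upper bound.} Let $\Gamma$ attain $\nu=\nu_X(r)$. Work in an orthonormal basis in which $\Gamma^{-1}=\mathrm{diag}(1+q_j)$, so that $q_j\ge0$ and $\sum_jq_j=\nu$. It suffices to achieve $\|\Gamma^{-1}(\hat x-x)\|_2\le2$ for all $x\in B$, because this implies $\|\hat x-x\|_X\le2r$.

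Let $A=\{j:q_j>1/2\}$, and set $\hat x_j=0$ for $j\notin A$. These coordinates contribute at most $9/4$ to $\|\Gamma^{-1}(\hat x-x)\|_2^2$. If $A$ is empty, no measurement is needed.

Otherwise, for $j\in A$ let $p_j$ be the least power of two that is at least $\max\{1+q_j,\nu/n\}$. Since $1+q_j\le3q_j$ on $A$,
\[
\nu/n\le p_j\le6\nu,\qquad\sum_{j\in A}p_j\le2(3\nu+\nu)=8\nu .
\]
Partition $A$ into blocks $A_1,\dots,A_T$ according to the value of $p_j$, and let $P_k$ be the value on $A_k$. Then $T\le\log_2(6n)+1$. Put $L=\lceil\log_4T\rceil$.

For each block $A_k$ and each radius $\tau\in\{1,2^{-1},\dots,2^{-L}\}$, apply to $x_{A_k}/\tau$ the design of Lemma \ref{lem:l2}, with dimension and sparsity $|A_k|$ and with $\xi=1/(3P_k)$. The total number of measurements is at most
\[
(L+1)\sum_{k=1}^T3C_1|A_k|P_k\le24C_1(L+1)\nu\le C\nu\log\log(3n).
\]
Let $\hat x_{A_k}$ be any vector consistent with all measurements of block $A_k$.

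Let $\tau_k$ be the smallest of the radii that is at least $\|x_{A_k}\|_2$. Either $\tau_k<2\|x_{A_k}\|_2$ or $\tau_k=2^{-L}$, so $\tau_k^2\le4\|x_{A_k}\|_2^2+1/T$. Lemma \ref{lem:l2} gives $P_k\|\hat x_{A_k}-x_{A_k}\|_2\le\tau_k/3$. Therefore
\[
\|\Gamma^{-1}(\hat x-x)\|_2^2\le\frac94+\frac19\sum_{k=1}^T\tau_k^2\le\frac94+\frac59<4 .\qedhere
\]
\end{proof}

\end{document}
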